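\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}

\def\d{\delta}
\def\s{\sigma}
\def\t{\tau}
\def\e{\varepsilon}
\def\E{{\bf E}}
\def\Ex{\E^x}
\def\LL{{\mathbb L}}
\def\C{{\mathcal C}}
\def\I{{\mathcal I}}
\def\beq{\begin{equation}}
\def\eeq{\end{equation}}

\begin{document}

\begin{center}
\Large\bf
Threshold Strategies in Optimal Stopping of a Diffusion on an Arbitrary Closed Set of Dates
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider discounted optimal stopping of a one-dimensional diffusion with inaccessible boundaries, when stopping is allowed only on a closed set of dates. The payoff $g$ is continuous, nonnegative and satisfies growth conditions at the boundaries. We prove that the continuation sets are semi-intervals for every set of dates if and only if $\LL g-\rho g$ changes sign at most once, from plus to minus (in a sense that needs no derivatives). Here $\LL$ is the generator and $\rho$ is the discount rate. In particular, threshold structure for one finite horizon with continuous exercise implies threshold structure for every Bermudan schedule. We also find the necessary and sufficient condition for all time-dependent discount rates not less than $\rho$, and the one under which a nondegenerate perpetual threshold survives all sufficiently short interruptions of the right to stop.
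\end{abstract}

{\bf 1. Introduction.} \quad Let $X_t$, $t\ge0$, be a diffusion process in the interval $\I=]l,r[$, $-\infty\le l<r\le\infty$, governed by the equation
$$
dX_t=a(X_t)dt+\s(X_t)dw_t,\qquad X_0=x,
$$
where $w_t$ is a Wiener process. We suppose that $\s>0$, that $(1+|a|)/\s^2$ is locally integrable on $\I$, and that neither $l$ nor $r$ is reached in finite time. Each boundary may be natural or entrance. Stopping times refer to the usual augmentation ${\mathcal F}_t$ of the natural filtration and may be infinite.

Fix a discount rate $\rho>0$ and put
$$
\LL f=af'+\tfrac12\s^2f'',\qquad P_sf(x)=\Ex f(X_s)e^{-\rho s}.
$$
We use the following classical facts (see \cite[Chapter 2]{BS}, \cite[Chapter 4]{IM}). The process has a strictly positive, jointly continuous transition density with respect to its speed measure. The equation $\LL u=\rho u$ has a positive increasing solution $\psi$ and a positive decreasing solution $\varphi$. They are of class $C^1$, have a nonvanishing Wronskian, and satisfy $\psi(r-0)=\varphi(l+0)=\infty$. If $T_z$ is the hitting time of $z$, then $\Ex e^{-\rho T_z}$ equals $\psi(x)/\psi(z)$ for $x\le z$ and $\varphi(x)/\varphi(z)$ for $x\ge z$.

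Linear combinations $u$ of $\psi$ and $\varphi$ will be called \emph{harmonic}. For such $u$ the process $u(X_s)e^{-\rho s}$ is a local martingale, and it is a supermartingale if $u\ge0$.

Throughout the paper the payoff function $g$ is continuous, nonnegative, not identically zero, and
\beq\label{ends}
\lim_{x\downarrow l}\frac{g(x)}{\varphi(x)}=0,\qquad
\limsup_{x\uparrow r}\frac{g(x)}{\psi(x)}<\infty .
\eeq

A \emph{schedule} is a nonempty closed set $D\subset[0,\infty[$, and its points are \emph{dates}. Given an initial time $t\ge0$, a stopping time $\t$ is \emph{admissible} if $t+\t\in D\cup\{\infty\}$. We study the problem
\beq\label{problem}
U_D(t,x)=\sup_{\t\ \rm admissible}\Ex g(X_\t)e^{-\rho\t},
\eeq
in which nothing is paid on $\{\t=\infty\}$. (A payoff of variable sign has the same value function as its positive part.) The \emph{continuation set} at a date $t\in D$ is
$$
\C_t=\{x\in\I:\ U_D(t,x)>g(x)\}.
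$$
We say that the problem has \emph{threshold structure} if every $\C_t$, $t\in D$, is a semi-interval $]l,p(t)[$ with $l\le p(t)\le r$.

The schedule $D=[0,\infty[$ gives the perpetual problem, whose value function and continuation set are denoted by $U$ and $\C$. Other schedules describe a finite horizon, Bermudan exercise, or periods during which exercise is suspended.\\

{\bf 2. Background.} \quad Put $h=g/\psi$. For the perpetual problem, with $g$ twice continuously differentiable to the right of $p^*$ and having a right derivative at $p^*$, Arkin and Slastnikov \cite[Theorems 2 and 3]{AS13} characterized optimality of the first passage over $p^*$ by the conditions
\beq\label{AS}
\begin{array}{c}
h(p)\le h(p^*)\ \mbox{ for }p<p^*,\qquad \psi'(p^*)g(p^*)\ge\psi(p^*)g'(p^*{+}0),\\[4pt]
\LL g(p)\le\rho g(p)\ \mbox{ for }p>p^*.
\end{array}
\eeq
When the first inequality is strict, they obtained $\C=]l,p^*[$. Smoothness was later relaxed in \cite{AS15}; see also \cite{AS17,CM}. The perpetual problem is by now well understood for nonsmooth payoffs, through generalized concavity \cite{DK} and variational inequalities \cite{LZ}.

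For continuous exercise up to a finite horizon, the shape of the continuation set has been related to the sign of $\LL g-\rho g$ under various regularity assumptions; see \cite{JL,V,DeA}. In particular, a single change of sign is a familiar sufficient condition when exercise is continuous. Two facts are available in that setting: the value is monotone in time, and one never stops before the horizon where $\LL g>\rho g$. Both can fail when the schedule has gaps.

For discrete dates, the general sufficient conditions known to us are of another kind. They require monotonicity of the one-step gain \cite{DP}, monotone or convex payoffs with conditions on the price process \cite{JKS}, monotonicity at ladder epochs \cite{CI}, or independent increments and an increasing logconcave payoff \cite{HLY,LY}. Dupuis and Wang \cite{DW}, who compare a diffusion with its restriction to a grid, take the threshold structure of the discrete problem as a separate hypothesis. Their Remark 2.3 points out that it is usually not clear in advance, and verifies it for a call payoff when $a'\le\rho$.

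Here we obtain necessary and sufficient conditions in the spirit of (\ref{AS}) for whole classes of schedules. The main new assertion is that a single change of sign, with no monotonicity, suffices for every schedule. The proof uses the total positivity of diffusions, due to Karlin and McGregor \cite{KM}; see also \cite{K}. Applying this property to $\LL g-\rho g$ is not enough. Even the one-step gain $P_\d g-g$ is, formally, an integral of the functions $P_s(\LL g-\rho g)$, and a sum of functions with one sign change may have many. We apply it to the difference between the value function and each harmonic function tangent to $g$. The sign pattern of these differences is preserved by both steps of backward induction.

Section 3 reduces problem (\ref{problem}) to finite schedules and deals with attainment of the supremum. Section 4 contains the criterion for all schedules (Theorem 1) and the criterion for time-dependent discount rates (Theorem 2). Section 5 treats unbounded schedules with short gaps (Theorem 3); the sufficient condition of \cite{AS13} for $\C=]l,p^*[$ is the case of gaps of length zero. We do not claim a necessary condition for one fixed discrete schedule.\\

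{\bf 3. Threshold stopping times on a schedule.} \quad A Borel function $p:D\to[l,r]$ defines the \emph{threshold stopping time}
$$
\t_{p(\cdot)}=\inf\{s\ge0:\ t+s\in D,\ X_s\ge p(t+s)\}.
$$
It is admissible because $D$ is closed.

A harmonic majorant of $g$ also majorizes $U$. So (\ref{ends}) gives, for each $\e>0$, a constant $K_\e$ such that
\beq\label{bound}
U_D(t,\cdot)\le U\le\e\varphi+K_\e\psi .
\eeq
For a fixed initial time $t$ we write
$$
Y_s=g(X_s)e^{-\rho s},\qquad Z_s=U_D(t+s,X_s)e^{-\rho s},\qquad Y_\infty=Z_\infty=0 .
$$

For a finite schedule $F$ the value is found by backward induction. Let $t'$ be the first date strictly after $t$ and $W=P_{t'-t}U_F(t',\cdot)$, with $W=0$ if there is no such date. Then
\beq\label{induction}
U_F(t,\cdot)=\max(g,W)\ \mbox{ for }t\in F,\qquad U_F(t,\cdot)=W\ \mbox{ for }t\notin F .
\eeq

{\sc Lemma 1.} {\it

\emph{i)} There are finite sets $F_n\subset D$ such that $U_{F_n}\uparrow U_D$ everywhere. For $t\in D$,
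\beq\label{union}
\C_t=\bigcup_F\{x:\ U_F(t,x)>g(x)\},
\eeq
where $F$ runs over the nonempty finite subsets of $D\,\cap\,]t,\infty[$. The set $\{(t,x):t\in D,\ x\notin\C_t\}$ is closed in $[0,\infty[\times\I$.

\emph{ii)} For stopping times $\theta\le\theta'$ one has $\Ex(Z_{\theta'}\,|\,{\mathcal F}_\theta)\le Z_\theta$. Equality holds if $\theta'=\inf\{s\ge\theta:\ t+s\in D\}$.
}\medskip

{\it Proof.} \ i) Take increasing finite sets $F_n\subset D$ whose union is dense in $D$ and contains the (at most countably many) points of $D$ that are isolated from the right. If $\t$ is admissible for $D$, then $\t_n=\inf\{s\ge\t:t+s\in F_n\}$ is admissible for $F_n$, and $\t_n\downarrow\t$. By Fatou's lemma $\Ex Y_\t\le\lim U_{F_n}(t,x)$. Thus $U_{F_n}\uparrow U_D$, and (\ref{induction}) gives (\ref{union}).

For Borel $f\ge0$ the function $P_sf(x)$ is lower semicontinuous in $(s,x)$, $s>0$, by Fatou's lemma and continuity of the transition density. Hence an inequality $U_F(t,x)>g(x)$ with $t<\min F$ persists in a neighborhood of $(t,x)$. This proves the last assertion.

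ii) For finite schedules the inequality follows from (\ref{induction}) and optional sampling, and it passes to the monotone limit. In the same way $U_D(t,\cdot)=P_{t'-t}U_D(t',\cdot)$ whenever $[t,t'[$ contains no dates, while $U_D(t,\cdot)=0$ if no dates remain. The strong Markov property now gives the equality. \quad$\Box$
\medskip

In particular, for an admissible $\t$ and any stopping time $\theta$,
\beq\label{split}
\Ex Y_\t\le\Ex(Y_\t;\ \t<\theta)+\Ex(Z_\theta;\ \t\ge\theta).
\eeq

To ensure that the supremum in (\ref{problem}) is attained we use a condition at the right end:
\beq\label{right}
h(r-0)=0,\quad\mbox{or}\quad \C\subset\,]l,p[\ \mbox{ for some }p\in\I .
\eeq
The second alternative holds, for instance, under (\ref{AS}).
\medskip

{\sc Lemma 2.} {\it Under \emph{(\ref{right})}, the time $\t^*=\inf\{s\ge0:\ t+s\in D,\ X_s\notin\C_{t+s}\}$ is optimal in \emph{(\ref{problem})} for every $D$, $t$ and $x$. If the problem has threshold structure, then $\t^*$ is a threshold stopping time.}
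\medskip

{\it Proof.} \ We use the following existence theorem \cite{EK,KQ}. If $R_s$, $0\le s\le\infty$, is a nonnegative optional process with upper semicontinuous paths, and its values at stopping times are uniformly integrable, then $\sup_\t\E R_\t$ is attained.

Take $z>x$. Put $R_s=Y_s\chi\{t+s\in D\}$ for $s<T_z$, where $\chi$ is the indicator, and $R_s=Z_{T_z}$ for $s\ge T_z$. For each $\e>0$ we have $g\le\e\varphi+{\rm const}$ on $]l,z]$. Since $\varphi(X_s)e^{-\rho s}$ is a positive supermartingale and $Z_{T_z}$ is bounded, this gives uniform integrability. It also gives $R_s\to0$ as $s\to\infty$ on $\{T_z=\infty\}$. Upper semicontinuity at finite times holds because $D$ is closed and $Z\ge Y$ at dates.

Let $\t\le T_z$ maximize $\Ex R_\t$. By (\ref{split}) with $\theta=T_z$ and by Lemma 1,
$$
U_D(t,x)\le\Ex R_\t\le\Ex Z_\t\le U_D(t,x),
$$
so $R_\t=Z_\t$ a.s. Let $\theta=\inf\{s\ge\t:t+s\in D\}$. Then $\Ex Z_\theta=U_D(t,x)$. On $\{\t<T_z\}$, either $\theta=\t$ and $Z_\theta=Y_\theta$, or $Z_\t=0$ and therefore $Z_\theta=Y_\theta=0$. Thus on the event $A=\{Z_\theta>Y_\theta\}$ we have a.s. $T_z\le\theta<\infty$ and $X_\theta\in\C$.

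Either alternative in (\ref{right}), together with (\ref{ends}), implies that for every $\e>0$ there is $K'_\e$ with $U\le\e\psi+K'_\e\varphi$ on $\C$. Hence
$$
\Ex(Z_\theta;A)\le\e\psi(x)+K'_\e\varphi(z)\psi(x)/\psi(z).
$$
The stopping time equal to $\theta$ off $A$ and to $\infty$ on $A$ is not less than $\t^*$. So $\Ex Z_{\t^*}\ge U_D(t,x)-\Ex(Z_\theta;A)$. Let $z\uparrow r$ and then $\e\downarrow0$. Finally, $Z_{\t^*}=Y_{\t^*}$ by the closedness in Lemma 1. This proves optimality, and the last assertion follows from the definitions. \quad$\Box$\\

{\bf 4. Threshold structure for all schedules.} \quad The function $\psi/\varphi$ maps $\I$ increasingly onto $]0,\infty[$. We call a continuous function $f$ \emph{subharmonic} (\emph{superharmonic}) on an interval $J$ if $f/\varphi$ is a convex (concave) function of $\psi/\varphi$ there. This is the change of variables of \cite{DK}, under which harmonic functions become affine.

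Equivalently, $f(x)\le\Ex f(X_\zeta)e^{-\rho\zeta}$ (respectively, $\ge$) whenever $\zeta$ is the exit time from an interval $]x_1,x_2[\,\ni x$ with $[x_1,x_2]\subset J$. For $f\in C^2(J)$ it means that $\LL f\ge\rho f$ (respectively, $\le$) a.e. on $J$.

We say that $g$ is \emph{S-shaped} on $]q,r[$ if, for some $\xi\in[q,r]$, it is subharmonic on $]q,\xi[$ and superharmonic on $]\xi,r[$. A kink of either sign is allowed at $\xi$. If no interval is mentioned, we mean $\I$.
\medskip

{\sc Theorem 1.} {\it

\emph{i)} The following statements are equivalent:

\emph{(a)} $g$ is S-shaped;

\emph{(b)} problem \emph{(\ref{problem})} has threshold structure for every schedule $D$;

\emph{(c)} it has threshold structure for $D=[0,T]$, for some $T>0$;

\emph{(d)} it has threshold structure for the schedules $\{0,\d_n\}$, for some positive sequence $\d_n\to0$.
\smallskip

\emph{ii)} Under \emph{(\ref{right})} they are also equivalent to each of the following:

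\emph{(e)} for every schedule there is $p(\cdot)$ such that $\t_{p(\cdot)}$ is optimal for all $(t,x)$;

\emph{(f)} such a function $p(\cdot)$ exists for $D=[0,T]$, for some $T>0$.
}\medskip

Now replace the factor $e^{-\rho\t}$ in (\ref{problem}) by $\exp\{-\int_t^{t+\t}k(s)ds\}$, where $k\ge\rho$ is a deterministic, locally integrable function. For example, $k-\rho$ may be the hazard rate of an independent deadline. The prefix $\lambda$- will indicate that a notion is taken with the constant rate $\lambda$ in place of $\rho$.
\medskip

{\sc Theorem 2.} {\it The problem has threshold structure for every schedule and every such rate $k\ge\rho$ if and only if $g$ is $\lambda$-S-shaped for every $\lambda\ge\rho$. If $a$ and $\s$ are continuous and $0<g\in C^2(\I)$, this condition says that $\max(\LL g/g,\ \rho)$ is nonincreasing.}
\medskip

We need three lemmas. Say that a function $v$ is \emph{of type} $(+,-)$ if there are no $x<y$ with $v(x)<0<v(y)$. The maximum of two such functions is again of type $(+,-)$. A \emph{lower set} is a subset of $\I$ which contains, with any point, all smaller points of $\I$.

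The first lemma is a form of the variation diminishing property. Its proof uses the path-switching argument of \cite{KM}. We localize because $P_su=u$ can fail for a harmonic $u$ when a boundary is entrance.
\medskip

{\sc Lemma 3.} {\it Let $f$ be a Borel function with $0\le f\le K(\psi+\varphi)$ and $f/\varphi\to0$ at $l$. Let $u$ be harmonic. If $f-u$ is of type $(+,-)$, then $\{P_sf>u\}$ is a lower set for every $s>0$.}
\medskip

{\it Proof.} \ Write $u=A\psi+B\varphi$. If $B>0$, then $f<u$ near $l$. Hence $f\le u$ everywhere, $u\ge0$, and $P_sf\le u$. If $B\le0$ and $A<0$, then $u<0\le P_sf$ everywhere. It remains to consider $B\le0\le A$.

Let $x<y$ and $P_sf(y)>u(y)$. Take $x_1<x<y<x_2$ in $\I$, let $\zeta$ be the exit time from $]x_1,x_2[$, and put
$$
Qv(z)=\E^zv(X_{s\wedge\zeta})e^{-\rho(s\wedge\zeta)} .
$$
Define $v=f-u$ on $]x_1,x_2[$, $v(x_1)=u^-(x_1)$ and $v(x_2)=-u^+(x_2)$. This function is of type $(+,-)$ on $[x_1,x_2]$.

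Let $X',X''$ be independent copies of the process, started at $x,y$ and absorbed at $x_1,x_2$. Let $M$ be the product of their discount factors at time $s$, each frozen at absorption. Then
$$
Qv^+(x)Qv^-(y)-Qv^-(x)Qv^+(y)
=\E M\big[v^+(X'_s)v^-(X''_s)-v^-(X'_s)v^+(X''_s)\big].
$$
Pairs of paths that meet by time $s$ contribute zero, by the strong Markov property at the meeting time and symmetry. For the other pairs $X'_s<X''_s$, so the second product in the brackets vanishes. The expression is therefore nonnegative, which can be written as
\beq\label{TP}
Qv(x)\,Qv^+(y)\ge Qv(y)\,Qv^+(x).
\eeq

Let $x_1\downarrow l$ and $x_2\uparrow r$. We have $Qv+u=Q(v+u)$. The function $v+u$ equals $f$ inside the interval, $u^+(x_1)$ at $x_1$, and $-u^-(x_2)$ at $x_2$. The contributions of the end points to $Q(v+u)(z)$ are bounded in absolute value by
$$
A\psi(x_1)\varphi(z)/\varphi(x_1)\quad\mbox{and}\quad |B|\varphi(x_2)\psi(z)/\psi(x_2),
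$$
which tend to zero. Thus $Qv\to P_sf-u$.

Moreover, $Qv^+(y)\le K':=K\psi(y)+(K+|B|)\varphi(y)$ and $\liminf Qv^+(x)\ge P_s(f-u)^+(x)$. So (\ref{TP}) yields
$$
P_sf(x)-u(x)\ge\frac1{K'}\,[P_sf(y)-u(y)]\;P_s(f-u)^+(x).
$$
The last factor is positive, because $\{f>u\}$ has positive measure. Indeed, if $B<0$, then $u<0$ near $l$. If $B=0$, then $f\le u$ a.e. would give $P_sf(y)\le u(y)$. \quad$\Box$
\medskip

{\sc Lemma 4.} {\it Let $J\subset\I$ be an open interval and $0<\d_n\to0$. Suppose that on each compact subset of $J$ one has $P_{\d_n}g\ge g$ (respectively, $\le g$) for all large $n$. Then $g$ is subharmonic (respectively, superharmonic) on $J$.}
\medskip

{\it Proof.} \ First, $P_sg\to g$ pointwise as $s\downarrow0$. To see this, apply Fatou's lemma to $g$ and to $u-g$, where $u$ is a harmonic majorant of $g$, and use $P_su\le u$.

Let $[x_1,x_2]\subset J$, let $\zeta$ be the exit time from $]x_1,x_2[\,\ni x$, and let $\theta_n$ be the least multiple of $\d_n$ not less than $\zeta$. In the first case, for large $n$ the sequence $Y_{\theta_n\wedge j\d_n}$, $j=0,1,\dots$, is a submartingale. Let $j\to\infty$, using monotone convergence on $\{\theta_n\le j\d_n\}$ and the boundedness of $g$ on $[x_1,x_2]$ on the complement. We get
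$$
g(x)\le\Ex Y_{\theta_n}=\Ex e^{-\rho\zeta}(P_{\theta_n-\zeta}\,g)(X_\zeta).
$$
The right side tends to $\Ex Y_\zeta$ by bounded convergence. In the second case the inequality is reversed. \quad$\Box$
\medskip

The next lemma examines the problem just before a time $T$. For related local arguments, with $g$ a difference of convex functions, see \cite{DeA}.
\medskip

{\sc Lemma 5.} {\it Let $[0,T]\subset D$ with $T>0$, and let $U_D(T,\cdot)=g$ on $]q,r[$, where $l\le q<r$. Suppose that either $\C_t=]l,p(t)[$ for all $t<T$, or a threshold stopping time $\t_{p(\cdot)}$ is optimal for all $(t,x)$ with $t<T$. Then $g$ is S-shaped on $]q,r[$.}
\medskip

{\it Proof.} \ Put $\xi=\max(q,\inf_{t<T}p(t))$. In both cases $U_D(t,x)=g(x)$ for $x\ge p(t)$, $t<T$. Hence $P_\d g(x)\le g(x)$ for such $x$ and for $\d\le T-t$. By Lemma 4, $g$ is superharmonic on $]\xi,r[$.

Suppose that $g$ is not subharmonic on $J=]q,\xi[$. Take a harmonic chord of $g$ that is exceeded by $g$, and raise it by a multiple of $\varphi$ until it just touches $g$ from above. This gives a harmonic $u$ and points $x_1<z<x_2$ of $J$ such that
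$$
g\le u\ \mbox{ on }[x_1,x_2],\qquad g(z)=u(z),\qquad g(x_i)<u(x_i),\quad i=1,2 .
$$

For any $x\in J$ we have $\limsup_{t\uparrow T}U_D(t,x)\le g(x)$. Indeed, let $\zeta'$ be the exit time from $]x-\e,x+\e[$, with closure in $J$. Inequalities (\ref{bound}) and (\ref{split}), with $\theta=\zeta'\wedge(T-t)$, give
$$
U_D(t,x)\le\max_{|y-x|\le\e}g(y)+{\rm const}\cdot{\bf P}^x(\zeta'\le T-t),
$$
and we let $t\uparrow T$ and then $\e\downarrow0$. So we can fix $t<T$ such that $U_D(t',x_i)<u(x_i)$ for all $t'\in[t,T]$, $i=1,2$.

Start from $(t,z)$. Let $\zeta$ be the exit time from $]x_1,x_2[$ and $\theta=\zeta\wedge(T-t)$. By (\ref{split}), every admissible $\t$ satisfies
$$
\E^zY_\t\le\E^zu(X_{\t\wedge\theta})e^{-\rho(\t\wedge\theta)}=g(z).
$$
Thus $z\notin\C_t$, although $z<p(t)$. This is a contradiction in the first case.

If $\t\ge\theta$, the inequality is strict, since ${\bf P}^z(\zeta\le T-t)>0$. As $x_2<\xi$, we have $\t_{p(\cdot)}\ge\theta$. So $\t_{p(\cdot)}$ is worse than immediate stopping, a contradiction in the second case. \quad$\Box$
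\medskip

{\it Proof of Theorem 1.} \ i) Assume (a). By Lemma 1, the set $\C_t$ is open and is given by (\ref{union}). It is therefore enough to show that $\{W>g\}$ is a lower set, where $W=U_F(t,\cdot)$, $F$ is finite and $\min F>t$.

By (\ref{induction}), $W$ is obtained from $g$ by alternately applying an operator $P_s$ and taking the maximum with $g$. The last operation is some $P_s$. By Lemma 3, (\ref{bound}) and the identity $\max(g,f)-u=\max(g-u,f-u)$, induction shows that for every harmonic $u$
\beq\label{invariant}
g-u\ \mbox{ is of type }(+,-)\quad\Longrightarrow\quad\{W>u\}\ \mbox{ is a lower set.}
\eeq

Let $\xi$ be the point in the definition of an S-shaped function. Let $x<y$ and $W(y)>g(y)$.

If $\xi\le x<y$, concavity gives a harmonic $u$ with $u(y)=g(y)$ and $u\ge g$ on $[\xi,r[\,\cap\,\I$. To the left of $\xi$ the function $g-u$ is subharmonic. If it is negative at a point there, it is nonpositive from that point up to $\xi$. So $g-u$ is of type $(+,-)$. Since $W(y)>u(y)$, (\ref{invariant}) gives $W(x)>u(x)\ge g(x)$.

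If $x<y\le\xi$, convexity gives a harmonic $u$ with $u(x)=g(x)$ and $u\le g$ on $]l,\xi]\cap\I$. To the right of $\xi$ the function $g-u$ is superharmonic and starts from a nonnegative value, so once negative it stays negative. Again $g-u$ is of type $(+,-)$. Since $W(y)>g(y)\ge u(y)$, (\ref{invariant}) gives $W(x)>u(x)=g(x)$.

If $x<\xi<y$, apply the first case to the pair $\xi,y$ and then the second to the pair $x,\xi$. This proves (b).

Clearly (b) implies (c) and (d). Lemma 5 with $q=l$ shows that (c) implies (a). Under (d) we have $\{P_{\d_n}g>g\}=]l,p_n[$. Pass to a subsequence along which $p_n\to\xi\in[l,r]$. Lemma 4, applied to $]l,\xi[$ and to $]\xi,r[$, gives (a).

ii) By Lemma 2, (b) implies (e), which contains (f). By Lemma 5 with $q=l$, (f) implies (a). \quad$\Box$
\medskip

{\it Proof of Theorem 2.} \ Let $\psi_\lambda,\varphi_\lambda$ be the fundamental solutions for a rate $\lambda\ge\rho$. The formulas for hitting times show that $\psi/\psi_\lambda$ is bounded near $r$ and $\varphi/\varphi_\lambda$ is bounded near $l$. So the growth conditions in (\ref{ends}) and in Lemma 3 carry over from $\rho$ to $\lambda$. Necessity now follows from Theorem 1 with $k\equiv\lambda$.

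For sufficiency, note that the proof of Lemma 1(i) is unchanged for a variable rate. So we must show that $\{W>g\}$ is a lower set for every function of the form
\beq\label{weights}
W=P_{s_1}\max\big(d_1g,\ P_{s_2}\max(d_2g,\dots,P_{s_n}(d_ng)\dots)\big),
\eeq
where $s_j>0$ and $0<d_j\le1$. Such a function is positive and lower semicontinuous. The induction used for (\ref{invariant}) shows that $\{W>u\}$ is a lower set if $u$ is harmonic and all the $d_jg-u$ are of type $(+,-)$.

Let $\xi$ be the point from the definition of an S-shaped function for the rate $\rho$. The case $\xi\le x<y$ is treated as before, because $d_jg-u$ is still nonpositive to the right of $\xi$ and subharmonic to the left.

On $]l,\xi[$ the function $g/\varphi$ is nonnegative, convex in $\psi/\varphi$, and tends to zero at $l$. Hence it is nondecreasing, and $J=\,]l,\xi[\,\cap\{g>0\}$ is either empty or an interval with right end $\xi$. We claim that $W/g$ is nonincreasing on $J$.

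Fix $z\in J$. Let $\Lambda_1$ be the set of $\lambda\ge\rho$ for which $g$ is $\lambda$-subharmonic on $]l,z[$. Let $\Lambda_2$ be the set of $\lambda\ge\rho$ for which it is $\lambda$-superharmonic on $]z,r[$. Both sets are closed, by the characterization through exit times. By hypothesis they cover $[\rho,\infty[$, and $\rho\in\Lambda_1$.

On a fixed compact subinterval of $J$ to the left of $z$, the function $g$ is not $\lambda$-subharmonic for large $\lambda$, since $\Ex g(X_\zeta)e^{-\lambda\zeta}\to0$. For such $\lambda$ it is $\lambda$-superharmonic on an open interval containing $[z,r[$. Thus $\Lambda_2$ is nonempty, and $g'(z-0)\ge g'(z+0)$. The opposite inequality holds because $g$ is $\rho$-subharmonic near $z$. So $g$ is differentiable at $z$.

By connectedness there is $\lambda\in\Lambda_1\cap\Lambda_2$. Let $u$ be the $\lambda$-harmonic function with $u(z)=g(z)$ and $u'(z)=g'(z)$. Then $g\ge u$ on $]l,z]$ and $g\le u$ on $[z,r[$. For $0<d\le1$ the function $dg-u$ is nonpositive on $[z,r[$ and $\lambda$-subharmonic on $]l,z]$. For $d\ge1$ it is nonnegative on $]l,z]$ and $\lambda$-superharmonic on $[z,r[$. So it is of type $(+,-)$ for every $d>0$.

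The representation (\ref{weights}) also holds with the operators $e^{-(\lambda-\rho)s}P_s$ in place of $P_s$ and with other positive constants $d_j$. Using Lemma 3 for the rate $\lambda$, we conclude that $\{W>Cu\}$ is a lower set for every $C>0$. Hence $W/u$ is nonincreasing near $z$. Since $u(x)/g(x)=1+o(|x-z|)$,
$$
\limsup_{x\to z}\frac{(W/g)(x)-(W/g)(z)}{x-z}\le0 .
$$
This two-sided inequality holds at every $z\in J$, and the claim follows.

Now let $x<y\le\xi$ and $W(y)>g(y)$. By lower semicontinuity we may assume $y<\xi$. If $g(x)=0$, then $W(x)>g(x)$ because $W>0$. Otherwise $x,y\in J$ and the claim applies. The case $x<\xi<y$ follows by passing through $\xi$.

Finally, for smooth positive $g$ and continuous coefficients, the condition of the theorem forbids exactly the inequalities $(\LL g/g)(x)<\lambda<(\LL g/g)(y)$ with $x<y$ and $\lambda\ge\rho$. This is the stated monotonicity. \quad$\Box$
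\medskip

{\bf Corollary.} {\it Let $g(x)=\max(0,x-c)$, $c\in\I$, satisfy \emph{(\ref{ends})}. Problem \emph{(\ref{problem})} has threshold structure for every schedule if and only if, for some $\xi\in[c,r]$,
$$
a(p)\ge\rho(p-c)\ \mbox{ a.e. on }]c,\xi[,\qquad a(p)\le\rho(p-c)\ \mbox{ a.e. on }]\xi,r[ .
$$}

Indeed, $g$ is harmonic to the left of $c$ and has a convex kink at $c$, while $\LL g-\rho g=a-\rho(p-c)$ to the right of $c$. These inequalities do not involve $\s$ and place no restriction on $a'$.
\medskip

{\bf Remark.} Theorem 1 has no counterpart for two changes of sign. Let $X_t=x+(1-\s^2)t+\s w_t$ with a small constant $\s$, and let $\rho=1-\s^2/2$. Then $\psi(x)=e^x$, and for $g=h\psi$
$$
\LL g-\rho g=e^x\big(h'+\tfrac12\s^2h''\big),\qquad P_1g(x)=e^x\,\E h(x+1+\s w_1).
$$
Given $N$, choose a smooth positive $h$, equal to $e^x$ near $-\infty$ and to ${\rm const}-e^{-x}$ near $+\infty$, with
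$$
h(x)=1+x,\qquad h(x+1)=1+x+\frac{\sin Nx}{2N}\qquad\mbox{for }0\le x\le\tfrac14 .
$$
This can be done so that $h'$ has exactly two zeros, both simple and both in $]\frac14,1[$. For small $\s$ the function $\LL g-\rho g$ then changes sign exactly twice. But on $[0,\frac14]$ we have $P_1g-g\to e^x(\sin Nx)/(2N)$ as $\s\to0$. So already for $D=\{0,1\}$ the set $\C_0$ can have arbitrarily many components.\\

{\bf 5. Short gaps and second-order conditions.} \quad When dates recur often enough, the shape of $g$ far below the perpetual threshold no longer matters. We say that $D$ \emph{has gaps at most} $\d\ge0$ if it meets $[t,t+\d]$ for every $t\ge0$. For $\d=0$ this means $D=[0,\infty[$.

As in \cite{AS13}, let $V_q$ be the payoff from first passage over $q$:
$$
V_q(x)=h(q)\psi(x)\ \mbox{ for }x<q,\qquad V_q(x)=g(x)\ \mbox{ for }x\ge q .
$$
The derivative-free form of (\ref{AS}), with a strict first inequality, is
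\beq\label{perpetual}
h(p)<h(p^*)\ \mbox{ for }p<p^*,\qquad V_{p^*}\ \mbox{ is superharmonic on }\I .
\eeq
Under (\ref{perpetual}) the function $V_{p^*}$ is an infimum of harmonic majorants of $g$. Therefore $U=V_{p^*}$, $\C=]l,p^*[$, and (\ref{right}) holds. We call the threshold $p^*$ \emph{nondegenerate} if
\beq\label{nondeg}
\limsup_{x\downarrow l}h(x)<h(p^*)\quad\mbox{and}\quad h\ \mbox{ is not constant on }[p^*,r[ .
\eeq
For $l<q\le z<r$ put
$$
m(q,z,\d)=\frac1{\psi(z)}\inf_{0\le s\le\d}\E^z\big(g(X_s)e^{-\rho s};\ X_s\ge q\big).
$$

{\sc Theorem 3.} {\it

\emph{i)} Let $V_q$ be S-shaped and $h(x)<m(q,z,\d)$ for all $x<q$. Then for every schedule with gaps at most $\d$ the problem has threshold structure, with $p(t)\ge q$.
\smallskip

\emph{ii)} Let \emph{(\ref{perpetual})} and \emph{(\ref{nondeg})} hold. Then the following statements are equivalent:

\emph{(a)} on some interval $]q_0,p^*[$, $q_0<p^*$, the function $g$ is subharmonic or superharmonic;

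\emph{(b)} for some $\d>0$ the problem has threshold structure for every schedule with gaps at most $\d$;

\emph{(c)} for some $\d>0$ it has threshold structure for $D=[0,1]\cup[1+\d,\infty[$.

In this case, for small $\d$ and every schedule with gaps at most $\d$, the time $\t_{p(\cdot)}$ is optimal for all $(t,x)$. Moreover, $p(t)\le p^*$, and $p(t)\to p^*$ as $\d\to0$, uniformly in the date and the schedule.
}\medskip

For $\d=0$ and $q=z=p^*$ we have $m=h(p^*)$, so the hypotheses of part i) follow from (\ref{perpetual}). Thus part i) extends the sufficient condition of \cite[Theorem 3]{AS13} to schedules with gaps.
\medskip

{\it Proof.} \ i) The payoff $V_q$ satisfies our standing assumptions. Let $\widetilde U_D$ and $\widetilde\C_t$ be its value function and continuation sets. Starting from $x\le z$, wait until $T_z$ and then until the first available date. Stop at that date if $X\ge q$, and never stop otherwise. With either payoff this rule earns at least $m\psi(x)$, where $m=m(q,z,\d)$. So $U_D\ge m\psi$ and $\widetilde U_D\ge m\psi$ on $]l,z]$ at all times.

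On $]l,q[$ we have $g<m\psi$ and, by continuity of $h$, also $V_q\le m\psi$. Elsewhere the two payoffs coincide. Hence at every date $V_q\le U_D$ and $g\le\widetilde U_D$ on all of $\I$. Lemma 1(ii) then gives $U_D=\widetilde U_D$. It follows that $\C_t=\,]l,q[\,\cup\,\widetilde\C_t$, which is a semi-interval by Theorem 1.

ii) Assume (a). We first show that $V_q$ is S-shaped for all $q<p^*$ close to $p^*$. Write $g/\varphi=G(y)$, where $y=\psi/\varphi$, so that $h=G(y)/y$.

Suppose $g$ is superharmonic on $]q_0,p^*[$. By (\ref{perpetual}), at the point corresponding to $p^*$ the left derivative of $G$ is at least $h(p^*)$, and the right derivative is at most $h(p^*)$. So $g$ is superharmonic on $]q_0,r[$, and $V_q$ is S-shaped with $\xi=q$ for every $q\in\,]q_0,p^*[$.

Suppose $g$ is subharmonic on $]q_0,p^*[$. Then $yG'(y+0)-G(y)$ is nondecreasing on the corresponding interval. It is positive somewhere, since otherwise $h$ would be nonincreasing on $]q_0,p^*]$. Hence it is positive for all $q$ close to $p^*$. For such $q$ the function $V_q$ has a convex kink at $q$, and it is S-shaped with $\xi=p^*$.

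Fix any such $q$. By (\ref{perpetual}) and (\ref{nondeg}), $\sup_{x\le q}h(x)<h(p^*)$. By Fatou's lemma, $m(q,p^*,\d)\to h(p^*)$ as $\d\to0$. Part i) now gives (b), with $p(t)\ge q$ for small $\d$. The inequality $p(t)\le p^*$ follows from $U_D\le U$. Since $q$ can be taken arbitrarily close to $p^*$, this proves the uniform convergence. Optimality follows from Lemma 2.

Clearly (b) implies (c). Assume (c). We have $U_D(1,\cdot)=\max(g,P_\d V_{p^*})$. The function $f=h(p^*)\psi-V_{p^*}$ is continuous and nonnegative, and by (\ref{nondeg}) it is not identically zero. So $P_\d f$ is positive and lower semicontinuous, and
$$
P_\d V_{p^*}\le h(p^*)\psi-P_\d f<g
$$
in a neighborhood of $p^*$. Hence $\C_1=]l,q[$ with $q<p^*$. By Lemma 5 with $T=1$, the function $g$ is S-shaped on $]q,r[$, which implies (a). \quad$\Box$
\medskip

In \cite[Section 5]{AS13} the sign of $U''(p^*-0)-g''(p^*)$ is used to select among solutions of the free-boundary problem. A positive sign also makes the threshold structure stable.
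\medskip

{\bf Proposition.} {\it Let \emph{(\ref{perpetual})} and \emph{(\ref{nondeg})} hold. Suppose that near $p^*$ the coefficients $a,\s$ are continuous and $g$ is of class $C^2$, and that $U''(p^*-0)>g''(p^*)$. Then there is $\d>0$ such that, for every schedule with gaps at most $\d$, the problem has threshold structure and a threshold stopping time is optimal.}
\medskip

{\it Proof.} \ Since $h'(p^*)=0$, the functions $U$ and $g$ have the same value and the same derivative at $p^*$. Also $\LL U=\rho U$ to the left of $p^*$. Therefore
$$
\LL g(p^*)-\rho g(p^*)=\tfrac12\s^2(p^*)\,[g''(p^*)-U''(p^*-0)]<0 .
$$
So $g$ is superharmonic near $p^*$, and Theorem 3(ii) applies. \quad$\Box$
\medskip

The same strict inequality is assumed in the approximation theorem of \cite{DW}. Thus, under (\ref{perpetual}) and (\ref{nondeg}), their hypothesis on the discrete continuation region (part 4 of Condition 2.1) holds automatically for small grid steps.

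We finish with two examples which separate the three criteria.
\medskip

{\bf Example 1.} We take the data of \cite[Example 2]{AS13}: $dX_t=X_t(\alpha dt+\s dw_t)$, $\rho=\s^2+2\alpha>0$, and
$$
g(x)=[(x-1)^2+1]x^2\ \mbox{ for }x\le2,\qquad g(x)=x-9+\tfrac{15}4x^2\ \mbox{ for }x>2 .
$$
Here $\psi(x)=x^2$, $p^*=18$, $h(p^*)=34/9$, $h(+0)=2$, and
$$
\LL g-\rho g=\left\{
\begin{array}{ll}
x^3\,[(5\s^2+2\alpha)x-(4\s^2+2\alpha)], & x<2,\\[4pt]
9\rho-(\s^2+\alpha)x, & x>2 .
\end{array}\right.
$$
This expression equals $-9\s^2$ at $p^*$ and decreases afterwards. Conditions (\ref{perpetual}) and (\ref{nondeg}) hold. By Theorem 3, a threshold strategy is optimal for all schedules with sufficiently short gaps.

However, $\LL g-\rho g$ is negative near $0$ and positive on $[1,2[$, so $g$ is not S-shaped. By Theorem 1, there is no $T>0$ for which the schedule $[0,T]$ admits a threshold strategy optimal for all initial conditions.
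\medskip

{\bf Example 2.} Let $\I={\mathbb R}$, $\s\equiv1$, $g(x)=\max(0,x)$, and
$$
a(x)=\rho x+(1-x)(2+\sin Nx).
$$
For $x>0$ we have $\LL g-\rho g=(1-x)(2+\sin Nx)$. Condition (\ref{ends}) holds, because $g$ vanishes near $l$ and is superharmonic near $r$. By the Corollary, the problem has threshold structure for every schedule and every $N$.

For large $N$, neither $\LL g-\rho g$ nor $\LL g/g$ is monotone on $]0,1[$, and $\LL g/g>\rho$ there. So $g$ is not $\lambda$-S-shaped for some $\lambda>\rho$, and the condition of Theorem 2 fails.

\end{document}
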